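# The Price of Estimating the Degree of Smoothing

Claude

*Autonomous unpublished manuscript*

### Second-Order Efficiency of Generalized Cross-Validation for Splines with Normal Errors

**Summary.** Generalized cross-validation (GCV) is known to choose the parameter $\lambda$ of a smoothing spline so that the average square error $R(\lambda)$ is minimized to first order. Many other rules do the same, and a comparison with GCV requires the terms of order $1/n$. We show that GCV is efficient to this order.

The data are $n$ values of a function on a regular mesh, with independent normal errors of unknown variance $\sigma^2$. Let $g_0\in W_2^{(m)}$ be any function other than a polynomial of degree less than $m$. We construct prior distributions, shrinking to $g_0$, under which GCV is a Bayes rule up to $o(1/n)$. Under these priors its standardized error in $\log\lambda$ is asymptotically normal and independent of the data. Nothing is assumed about the shape of the risk curve.

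It follows that no rule for choosing $\lambda$, even one that uses $g_0$ and $\sigma^2$, has risk below that of GCV by a fixed multiple of $1/n$ throughout a neighborhood of $g_0$. The local minimax value of $E[R-\min_\lambda R(\lambda)]$ is asymptotically at least $\frac{10m+2}{12m+3}\,\sigma^2/n$. For $g_0\in W_2^{(2m)}$ we determine this value and prove that GCV attains it. For cubic splines it is $19/18$, $7/8$ or $22/27$ times $\sigma^2/n$, according to the behavior of $g_0$ at the boundary.

*Subject Classifications.* 62G08, 62C20, 65D10.

## 1. Introduction

Suppose that

$$y_i=g(t_i)+\varepsilon_i,\qquad \int_0^{t_i}w(t)\,dt=\frac in,\qquad i=1,\dots,n. \tag{1.1}$$

Here $w$ is a continuous, strictly positive probability density on $[0,1]$, the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$ fixed, and $g$ lies in the Sobolev space $W_2^{(m)}$, $m\ge1$. These assumptions hold throughout. Write $J(f)=\int_0^1(f^{(m)})^2$, and let $\pi_{m-1}$ denote the polynomials of degree less than $m$.

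The smoothing spline minimizes $n^{-1}\sum(f(t_i)-y_i)^2+\lambda J(f)$. Its values on the mesh are $A(\lambda)y$ for a matrix $A(\lambda)$. Identifying $g$ with its vector of values, put

$$R(\lambda)=\frac1n\|A(\lambda)y-g\|^2,\qquad V(\lambda)=\frac{n^{-1}\|(I-A(\lambda))y\|^2}{[n^{-1}\operatorname{Tr}(I-A(\lambda))]^2},$$

$$\hat R(\lambda)=\frac1n\|(I-A(\lambda))y\|^2+\frac{2\sigma^2}{n}\operatorname{Tr}A(\lambda)-\sigma^2 .$$

These are the true error, the GCV function of Craven and Wahba [4], and the unbiased risk estimate of Mallows [19]. We extend them to $[0,\infty]$ by continuity. A *rule* is any measurable function $T(y)$ with values in $[0,\infty]$. The GCV estimate $\hat\lambda$ is any rule which minimizes $V$ over $[0,\infty]$.

Craven and Wahba showed, with a heuristic eigenvalue estimate later justified by Utreras [25], that a minimizer of $EV$ nearly minimizes $ER$. In simulations they observed values of the inefficiency $R(\hat\lambda)/\min R$ between about 1.01 and 1.4. Speckman [22], for a related estimate, and Li [16] proved that the inefficiency tends to 1. Kneip [13] gave finite sample bounds for the minimizer of $\hat R$.

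These results leave open whether another rule would do better. The excess error of cross-validation is typically of order $1/n$. See Härdle, Hall and Marron [12], who obtained a $\chi^2_1$ limit for kernel regression, and Kou [15] for $\hat R$ and splines. Maillard [18] gives a local analysis for series estimates with monotone coefficients.

The closest lower bounds are those of Hall and Marron [10, 11]. They showed, for kernel density estimation, that the *rate* attained by cross-validation cannot be improved. The published results known to us which give *constants* favor other rules. Hall and Johnstone [9] and Fan and Marron [6] assume more derivatives than the smoother uses, and their bounds are attained by rules of plug-in type. Under the Gaussian prior associated with the cubic spline, maximum likelihood estimates $\lambda$ more efficiently than $\hat R$ by a factor $10/3$ (Stein [24], Kou [14]). Loader [17] disputed the claimed superiority of plug-in rules, and Brown, Low and Zhao [2] showed that asymptotics at a fixed function can conceal superefficiency.

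We prove that, in the model $g\in W_2^{(m)}$ for which it was proposed, GCV is itself efficient. Fix $g_0\in W_2^{(m)}\setminus\pi_{m-1}$, and write $\|f\|_n^2=n^{-1}\sum f(t_i)^2$. Let $\mathcal G_n(\eta)$ be the set of $g\in W_2^{(m)}$ such that

$$\|g-g_0\|_n^2+J(g-g_0)\le\eta^2,\qquad \|(I-A(\lambda))(g-g_0)\|\le\eta\,\|(I-A(\lambda))g_0\|\ \text{ for all }\lambda. \tag{1.2}$$

The first condition says that $g$ is near $g_0$ in $W_2^{(m)}$. The second says that the perturbation has much less bias than $g_0$ at every degree of smoothing. In particular, $g$ and $g_0$ have nearly the same risk curve. Put

$$\delta=n^{-1/(24m)^2},\qquad \mathcal G_n=\mathcal G_n(\delta^{1/3}).$$

The exponent has not been optimized. Our main result is the following.

**Theorem 4.1.** *For every $g_0\in W_2^{(m)}\setminus\pi_{m-1}$ there are priors $\Pi=\Pi_n$, with $\Pi(\mathcal G_n)=1-O(n^{-i})$ for every $i$, which have the following property. For all large $n$ and every rule $T$, if $\Delta(T)=E_\Pi[\hat R(T)-\min\hat R]$, then*

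$$\big|E_\Pi[R(T)-R(\hat\lambda)]-\Delta(T)\big|\le\delta\,\big(\Delta(T)+\sigma^2/n\big). \tag{1.3}$$

*Consequently*

$$\sup_{g\in\mathcal G_n}\big[E_gR(T)-E_gR(\hat\lambda)\big]\ge-2\delta\sigma^2/n. \tag{1.4}$$

The rule $T$ may depend on $g_0$ and $\sigma$, whereas $\hat\lambda$ uses neither. The risk curve may be flat or have many minima. The unbiasedness of $\hat R$ means that it correctly compares fixed values of $\lambda$. Formula (1.3) says that, averaged over $\Pi$, it correctly compares every data-dependent choice with GCV.

Theorem 4.2 is an analogue of Hájek's convolution theorem [8]. It shows that, under $\Pi$, no rule has an inefficiency which is asymptotically stochastically smaller than that of GCV. Theorem 4.3 gives the lower bound $(10m+2)/(12m+3)$ at every $g_0\notin\pi_{m-1}$. For smoother $g_0$ the constant can be found exactly.

**Theorem 5.1.** *Let $g_0\in W_2^{(2m)}\setminus\pi_{m-1}$. Let $j$ be the least integer in $\{0,\dots,m-1\}$ such that $g_0^{(m+j)}$ is nonzero at $0$ or at $1$. Put*

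$$\kappa=\frac{8m+2j+3}{6(m+j+1)},\qquad\text{or}\qquad \kappa=\frac{10m+2}{12m+3}\ \text{ if there is no such } j .$$

*If $\delta^{1/3}\le\eta_n\to0$, then*

$$\lim_{n\to\infty}\ \inf_T\ \sup_{g\in\mathcal G_n(\eta_n)}\frac n{\sigma^2}E_g[R(T)-\min R]=\kappa, \tag{1.5}$$

*and $n\sigma^{-2}E_g[R(\hat\lambda)-\min R]\to\kappa$ uniformly on $\mathcal G_n(\eta_n)$.*

The idea of the proof is as follows. The slope of $\hat R-R$ is essentially a score function for *rescaling* the Fourier coefficients of the data. Enlarging a coefficient has the same distributional effect as enlarging the signal and adding an independent normal term to it. We can therefore choose a prior under which the data are randomly rescaled in each frequency band. The posterior mean of the score then nearly vanishes, so that $\hat R$ is nearly the posterior expected error, up to an additive constant. One further random rescaling makes it unlikely that the minimum of $\hat R$ is nearly degenerate or nearly tied.

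The use of an almost invariant prior goes back to the Hunt–Stein theorem, and our integration by parts is the one behind the van Trees inequality [7]. The last step is in the spirit of the isolation lemma [20].

Section 2 puts the problem in diagonal form. Section 3 compares $V$ with $\hat R$. Section 4 constructs the prior and proves the lower bounds, and Sect. 5 evaluates the constant. Three lemmas are proved in the Appendix.

## 2. Eigenfunctions and Smoothing Splines

Positive constants $c,C$ may depend on $m,w,\sigma,g_0$, and $n$ is assumed large. The symbol $\asymp$ means that the ratio lies between two such constants. Put $\alpha=1/(2m)$, so that $\delta=n^{-\alpha^2/144}$.

The natural splines of degree $2m-1$ on the mesh have a basis $\phi_1,\dots,\phi_n$ which is orthonormal for $\|\cdot\|_n$ and orthogonal for $J$ (Demmler and Reinsch [5]). Let $\rho_k=J(\phi_k)$, in increasing order. The ratio of the largest to the smallest mesh spacing is bounded, so by Utreras [25, 26],

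$$\rho_1=\dots=\rho_m=0,\qquad \rho_k\asymp k^{1/\alpha}\quad(m<k\le n). \tag{2.1}$$

Let $z_k,\theta_k,\theta_{0k}$ be the coefficients of $y,g,g_0$ in this basis, multiplied by $\sqrt n/\sigma$. Then $z_k=\theta_k+\xi_k$, with independent standard normal $\xi_k$. Moreover

$$\sum_{k>m}\theta_{0k}^2\ge cn,\qquad \sum_k\rho_k\theta_{0k}^2\le Cn. \tag{2.2}$$

Indeed, the distance from $g_0$ to $\pi_{m-1}$ in $\|\cdot\|_n$ has a positive limit, and spline interpolation does not increase $J$.

We use the variable $u=\log\lambda$, and primes on functions of $u$ denote derivatives. Put $a_k=(1+\lambda\rho_k)^{-1}$, $b_k=1-a_k$, $\gamma_k=a_kb_k$, and

$$D_1=\sum a_k,\qquad D_2=\sum a_k^2,\qquad B=\sum b_k^2\theta_k^2,\qquad S=\sum b_k^2z_k^2 .$$

In units of $\sigma^2/n$, the functions $R$, $ER$ and $\hat R+\sigma^2$ become

$$L=\sum(a_k\xi_k-b_k\theta_k)^2,\qquad r=B+D_2,\qquad U=S+2D_1,$$

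and $V$ becomes $S/(1-D_1/n)^2$. Up to a term free of $u$, we have $L-U=2\sum a_k(z_k\xi_k-1)$. Since $a_k'=-\gamma_k$,

$$L'=U'-2X,\qquad X=\sum\gamma_k(z_k\xi_k-1). \tag{2.3}$$

Differentiation also gives, for $i=1,2,3$,

$$|(a_k^2)^{(i)}|\le Ca_k^2,\qquad|\gamma_k^{(i)}|\le C\gamma_k,\qquad|(b_k^2)^{(i)}|\le Ca_kb_k^2, \tag{2.4}$$

and $6\gamma_k^2=(a_k^2)''-(a_k^2)'=(b_k^2)''+(b_k^2)'$. Hence

$$6\sum\gamma_k^2(2+\theta_k^2)=B''+B'+2(D_2''-D_2'). \tag{2.5}$$

Let $K=\min(n,1+\lambda^{-\alpha})$. By (2.1), $D_1\asymp D_2\asymp K$ and $a_k\le CK/k$. Write $B_0,r_0$ for $B,r$ at $g=g_0$, and put

$$r_*=\min_ur_0(u),\qquad \mathcal I=\{u: B_0(u)\le4r_*,\ D_2(u)\le4r_*\}.$$

Thus $r_0>4r_*$ outside $\mathcal I$.

**Lemma 2.1.** *The set $\mathcal I$ is a compact interval of length at most $C\log n$. On $\mathcal I$,*

$$cn^{\alpha/4}\le K\le Cr_*,\qquad \sum_{k\le r_*}\gamma_k^2\ge cK.$$

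*Furthermore $r_*\le Cn^{\alpha/(1+\alpha)}=o(\sqrt n)$, and*

$$\sum_{k>r_*}\theta_{0k}^2\le Cr_*,\qquad B_0(u)\ge c\,r_*\min(1,\lambda r_*^{1/\alpha})^2\ \text{ for all }u. \tag{2.6}$$

Each mesh interval has $w$-measure $1/n$. By the interpolation inequality for $\int(f')^2$, for $0<\lambda\le1$,

$$\Big|\|f\|_n^2-\int f^2w\Big|\le\frac2n\int|ff'|\le\frac{C}{n\lambda^\alpha}\Big(\int f^2w+\lambda J(f)\Big); \tag{2.7}$$

compare Cox [3]. With $\lambda=1$, this shows that the first norm in (1.2) is equivalent to the norm of $W_2^{(m)}$, uniformly in large $n$.

The next lemma is needed only for explicit constants. For cubic splines the exponents in (b) go back to Rice and Rosenblatt [21].

**Lemma 2.2.** *Let $n\to\infty$, $\lambda\to0$ and $n\lambda^\alpha\to\infty$.*

*(a) $D_2\sim l\lambda^{-\alpha}$ for a constant $l>0$.*

*(b) If $g_0$ and $j$ are as in Theorem 5.1, then $B_0\sim C_0n\lambda^\beta$ for a constant $C_0>0$. Here $\beta=1+(2j+1)\alpha$, or $\beta=2$ if there is no such $j$.*

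Such relations can be differentiated twice. Indeed, suppose that $f_n(u_n+t)/f_n(u_n)\to e^{\beta t}$ locally uniformly and that $|f_n'''|\le Cf_n$. Finite differences and Taylor's formula then give $f_n^{(i)}(u_n)/f_n(u_n)\to\beta^i$ for $i=1,2$. In particular,

$$D_2'\sim-\alpha D_2,\qquad D_2''\sim\alpha^2D_2\qquad\text{uniformly on }\mathcal I. \tag{2.8}$$

## 3. The Function $V(\lambda)$ and the Unbiased Risk Estimate

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-i})$ for every $i$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for each $\epsilon>0$ we have $|Y|\le n^\epsilon Z$ w.o.p. For nonrandom coefficients, the standard moment bound for normal quadratic forms is

$$\Big\|\sum p_k(\xi_k^2-1)+\sum\tilde p_k\xi_k\Big\|_{L^i}\le C_i\Big(\sum p_k^2+\sum\tilde p_k^2\Big)^{1/2},\qquad i=1,2,\dots \tag{3.1}$$

By Markov's inequality it gives the corresponding $\prec$ bound.

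For functions of $u$, our bounds hold simultaneously over the stated range. This follows from a union bound on a grid of polynomial size. The functions concerned, and their bounds, are w.o.p. Lipschitz in $\lambda/(1+\lambda)$ with constants polynomial in $n$, and the bounds exceed a negative power of $n$.

Exceptional events may be ignored in expectations. The random variables that we integrate, such as $\sup_u(L+U)$, have second moments polynomial in $n$, so the Cauchy–Schwarz inequality applies.

In this section $\eta_n\to0$, and all statements are uniform in $g\in\mathcal G_n(\eta_n)$. By (1.2), $B\sim B_0$ and $r\sim r_0$ uniformly in $u$. The first lemma is a quantitative form of the optimality theorem of Li [16].

**Lemma 3.1.** *W.o.p., for all $u\in[-\infty,\infty]$,*

$$L=r\,(1+O(n^{-\alpha/9})),\qquad U-\|\xi\|^2=r\,(1+O(n^{-\alpha/9})). \tag{3.2}$$

*W.o.p. every global minimizer of $L$, $U$ or $V$ satisfies $r_0\le(1+o(1))r_*$, and lies in $\mathcal I$ at distance at least $1/4$ from its endpoints.*

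*Proof.* We have

$$L-r=\sum a_k^2(\xi_k^2-1)-2\sum\gamma_k\theta_k\xi_k,$$
$$U-\|\xi\|^2-r=\sum(b_k^2-1)(\xi_k^2-1)+2\sum b_k^2\theta_k\xi_k .$$

Both are $\prec\sqrt r$ by (3.1), and $r\ge cn^{\alpha/4}$. This proves (3.2).

For $V$, put $e_k=b_k/\bar b$, where $\bar b=1-D_1/n$. With $k'=\lceil n/2\rceil$ we have $\bar b\ge b_{k'}/2$. Thus (2.1) gives

$$e_k\le C,\qquad e_k\le2(\rho_k/\rho_{k'}+\lambda\rho_k). \tag{3.3}$$

Now $nV/\sigma^2=\sum e_k^2z_k^2$ and $\sum e_k=n$. By (3.1),

$$\frac{nV}{\sigma^2}-\|\xi\|^2=\tilde r+O_\prec(\sqrt{\tilde r}),\qquad \tilde r=\sum(e_k-1)^2+\sum e_k^2\theta_k^2=\frac{r-D_1^2/n}{\bar b^2}.$$

If $K\le\sqrt n$, then $\tilde r=r(1+O(n^{-1/2}))$. If $K>\sqrt n$, then (3.3) shows that $e_k\le1/2$ for $k\le cK$. In that case $\tilde r\ge c\sqrt n$, which is of larger order than $r_*$.

Comparison with the minimizer of $r_0$ now gives $r_0\le(1+o(1))r_*$ at each of the minimizers. The last assertion follows from $|r_0'|\le2r_0$. ∎

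**Lemma 3.2.** *Let $G=n\log V$. Then $G'-U'\prec1$ on $\mathcal I$.*

*Proof.* Differentiation gives

$$G'-U'=S'\Big(\frac nS-1\Big)+\frac{2D_1'D_1}{n-D_1}.$$

On $\mathcal I$ we have $|D_1'|\le D_1\le Cr_*$ and $0\le S'\le4B+4\sum a_k\xi_k^2\prec r_*$. By (3.2), $S=\|\xi\|^2+O(r_*)=n+O_\prec(\sqrt n)$. The result follows from $r_*\le\sqrt n$. ∎

## 4. Efficiency of the Generalized Cross-Validation Estimate of $\lambda$

We first define the prior. Put

$$M=\delta^{-4},\qquad\delta_1=\delta^{6+8/\alpha}.$$

Divide the indices $m<k\le Mr_*$ into *bands* according to the integer part of $\delta^{-2}\log\rho_k$. There are at most $C\delta^{-2}\log n$ nonempty bands. Number them $1,2,\dots$, and let $\nu(k)$ be the band containing $k$.

Let $s_0,s_1,\dots$ be independent, with density $\psi(s)\propto\exp\{-1/(s(1-s))\}$ on $(0,1)$. All moments of $(\psi'/\psi)(s_\nu)$ are finite. Let $\omega_k$ be standard normal variables, independent of each other and of $s$ and $\xi$. Set

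$$\tau_k=\delta s_0\,1\{m<k\le r_*\}+\delta_1s_{\nu(k)}1\{m<k\le Mr_*\},$$

$$\theta_k=e^{\tau_k}\theta_{0k}+(e^{2\tau_k}-1)^{1/2}\omega_k,\qquad g=g_0+\frac\sigma{\sqrt n}\sum(\theta_k-\theta_{0k})\phi_k. \tag{4.1}$$

The law of $g$ is $\Pi$. In this section $P$ and $E$ refer to the joint law of $(s,\omega,\xi)$.

Rotate each pair $(\xi_k,\omega_k)$ to

$$\zeta_k=e^{-\tau_k}\xi_k+(1-e^{-2\tau_k})^{1/2}\omega_k,\qquad\tilde\zeta_k=(1-e^{-2\tau_k})^{1/2}\xi_k-e^{-\tau_k}\omega_k .$$

These are independent standard normal variables, independent of $s$. With $x_k=\theta_{0k}+\zeta_k$ we obtain

$$z_k=e^{\tau_k}x_k,\qquad z_k\xi_k=x_k\zeta_k+(e^{2\tau_k}-1)^{1/2}x_k\tilde\zeta_k. \tag{4.2}$$

So the data are exactly a random rescaling of data generated by $g_0$.

On $\mathcal I$ define the nonrandom functions

$$\Sigma=\sum\gamma_k^2(2+\theta_{0k}^2),\qquad q=K+\sum a_kb_k^2\theta_{0k}^2,\qquad d(u,v)=\Big|\int_u^v\sqrt q\,\Big| .$$

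By Lemma 2.1, $cK\le\Sigma\le Cq$ and $q\le Cr_*$. Also $|q'|\le2q$.

**Lemma 4.1.** *W.o.p. $g\in\mathcal G_n$ and, on $\mathcal I$,*

$$\sum_{k\le r_*}a_kb_k^2x_k^2\asymp q,\qquad S'\asymp q,\qquad U^{(i)}=r_0^{(i)}+o(q)=O(q)\quad(i=1,2,3). \tag{4.3}$$

In particular, by conditioning on $g$, Lemmas 3.1 and 3.2 hold under the prior. The next lemma says that the data carry almost no information about $X$.

**Lemma 4.2.** *(a) On $\mathcal I$ we have $X\prec\sqrt\Sigma$, $X'\prec\sqrt\Sigma$ and $E[X\mid z]\prec\delta^2\sqrt\Sigma$.*

*(b) Let $\bar u\in\mathcal I$ be a function of $z$. Then $X(\bar u)/\sqrt{\Sigma(\bar u)}=N+o_P(1)$, where the expected total variation distance between $N(0,1)$ and the conditional law of $N$ given $z$ tends to zero.*

*Proof.* Put $Y=\sum\gamma_k(x_k\zeta_k-1)$. By (3.1), $Y\prec\sqrt\Sigma$. Given $(s,\zeta)$, the difference $X-Y$ is centered normal by (4.2), with variance at most $C\delta\sum\gamma_k^2x_k^2$. Hence

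$$X-Y\prec\sqrt{\delta\Sigma},\qquad E[X\mid z]=E[Y\mid z]. \tag{4.4}$$

This bounds $X$, and the same argument with $\gamma_k'$ in place of $\gamma_k$ bounds $X'$.

Let $\gamma_{(\nu)}$ be the value of $\gamma_k$ at the first index of band $\nu$. Put $\bar\gamma_k=\gamma_{(\nu(k))}$ for $m<k\le Mr_*$, and $\bar\gamma_k=0$ otherwise. Let $\bar Y=\sum\bar\gamma_k(x_k\zeta_k-1)$.

Since $|\partial\log\gamma_k/\partial\log\rho_k|\le1$, we have $|\bar\gamma_k-\gamma_k|\le2\delta^2\gamma_k$ for $k\le Mr_*$. For the remaining indices, $\gamma_k\le CK/k$ and (2.6) give

$$\sum_{k>Mr_*}\gamma_k^2(2+\theta_{0k}^2)\le\frac{CK^2}{Mr_*}\le C\delta^4\Sigma .$$

Therefore

$$\|Y-\bar Y\|_{L^i}\le C_i\delta^2\sqrt\Sigma,\qquad\sum\bar\gamma_k^2(2+\theta_{0k}^2)=\Sigma\,(1+O(\delta^2)). \tag{4.5}$$

The joint density of $(s,z)$ is

$$p(s,z)=\prod_{\nu\ge0}\psi(s_\nu)\prod_k(2\pi)^{-1/2}\exp\{-\tau_k-\tfrac12(e^{-\tau_k}z_k-\theta_{0k})^2\}.$$

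Consider the operator $\partial=\delta_1^{-1}\sum_{\nu\ge1}\gamma_{(\nu)}\,\partial/\partial s_\nu$, acting with $z$ and $u$ held fixed. Then $\partial\tau_k=\bar\gamma_k$ and $\partial x_k=\partial\zeta_k=-\bar\gamma_kx_k$. It follows that

$$\partial\log p=\bar Y+\Psi,\qquad\Psi=\delta_1^{-1}\sum_{\nu\ge1}\gamma_{(\nu)}\frac{\psi'}{\psi}(s_\nu).$$

The density vanishes on the boundary of the cube in $s$. Integration by parts gives, for every $C^1$ function $H$ of $s$,

$$E[\,\partial H+H(\bar Y+\Psi)\mid z\,]=0. \tag{4.6}$$

Since $\delta^{-18/\alpha}=n^{\alpha/8}\le C\sqrt\Sigma$, Minkowski's inequality yields

$$\|\Psi\|_{L^i}\le C_i\,\delta^{-8-8/\alpha}\log n\le C_i\,\delta^2\sqrt\Sigma\,\log n. \tag{4.7}$$

Taking $H=1$ in (4.6), we get $E[X\mid z]=E[Y-\bar Y-\Psi\mid z]$. Conditional expectation does not increase $L^i$ norms, so (4.5) and (4.7) complete the proof of (a).

For (b), put $N=\bar Y(\bar u)/\sqrt{\Sigma(\bar u)}$. The stated expansion follows from (4.4) and (4.5), whose $\prec$ forms hold uniformly on $\mathcal I$. By (3.1) and (4.5),

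$$\partial\bar Y=-\sum\bar\gamma_k^2(x_k\zeta_k+x_k^2)=-\Sigma\,(1+O_\prec(\delta^2)).$$

Identity (4.6) holds for each $z$ and each $u$, so we may take $u=\bar u(z)$. Let $H=\Phi(N)$, where $\Phi$ is $C^1$ and $|\Phi|,|\Phi'|\le2$. Dividing by $\sqrt\Sigma$ gives

$$\big|E[\Phi'(N)-N\Phi(N)\mid z]\big|\le2E\Big[\sup_{\mathcal I}\Big(\Big|1+\frac{\partial\bar Y}\Sigma\Big|+\frac{|\Psi|}{\sqrt\Sigma}\Big)\,\Big|\,z\Big].$$

The right side does not depend on $\Phi$, and its expectation tends to zero.

Let $N_0$ be standard normal. By Stein's lemma [23], for each continuous $f:\mathbb R\to[0,1]$ there is such a $\Phi$ with $\Phi'(t)-t\Phi(t)=f(t)-Ef(N_0)$. Taking the supremum over $f$ proves (b). ∎

From now on $\bar u$ is the smallest minimizer of $U$ on $\mathcal I$, and

$$Z(u)=U(u)-U(\bar u).$$

By Lemma 3.1, w.o.p. $\bar u$ is a global minimizer of $U$ and is interior to $\mathcal I$. The following lemma takes the place of the usual assumption that the risk has a single nondegenerate minimum.

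**Lemma 4.3.** *There is a random variable $\Gamma>0$, with $P(\Gamma>t)\le C(\log n)^2/(\delta t)$ for all $t>0$, such that w.o.p.*

$$d(u,\bar u)^2\le\Gamma Z(u)\qquad\text{for all }u\in\mathcal I. \tag{4.8}$$

*Proof.* Condition on $x$ and on $s_1,s_2,\dots$. The variable $\mu=e^{2\delta s_0}$ has density at most $C/\delta$. We can write

$$U=\mu F+F_0,\qquad F=\sum_{m<k\le r_*}b_k^2e^{2\delta_1s_{\nu(k)}}x_k^2,$$

where neither $F$ nor $F_0$ depends on $\mu$. Almost surely $F$ is strictly increasing, and by (4.3), w.o.p. $F'\asymp q$ on $\mathcal I$.

For real $\tilde\mu$, let $\bar u(\tilde\mu)$ be the smallest minimizer of $\tilde\mu F+F_0$ on $\mathcal I$. Adding the minimizing inequalities for two values of $\tilde\mu$ shows that this function is nonincreasing. Its total variation is at most $C\log n$. Put

$$\Lambda=1+\sup_{\tilde\mu\ne\mu}\frac{|\bar u(\tilde\mu)-\bar u(\mu)|}{|\tilde\mu-\mu|}.$$

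Apply the Hardy–Littlewood weak type inequality to the measure $-d\bar u$. For $t\ge2$, the set of $\mu$ with $\Lambda>t$ has Lebesgue measure at most $C\log n/t$. Hence $P(\Lambda>t)\le C\log n/(\delta t)$ for all $t>0$.

Take $u\in\mathcal I$ with $u>\bar u$. Put $h=\frac12\min(1,u-\bar u)$ and $v=\bar u(\mu-h/\Lambda)$. Then $v\le\bar u+h$, and $v$ minimizes $U-(h/\Lambda)F$ on $\mathcal I$. Therefore

$$U(u)\ge U(v)+\frac h\Lambda[F(u)-F(v)]\ge U(\bar u)+\frac{ch}\Lambda\int_{\bar u+h}^uq .$$

Since $u\ge\bar u+2h$ and $|q'|\le2q$, the last integral is at least $c\int_{\bar u}^uq$. Also $h\ge c(u-\bar u)/\log n$. By the Cauchy–Schwarz inequality,

$$Z(u)\ge\frac{c\,(u-\bar u)}{\Lambda\log n}\int_{\bar u}^uq\ge\frac{c\,d(u,\bar u)^2}{\Lambda\log n}.$$

The case $u<\bar u$ is symmetric, with $\mu+h/\Lambda$ in place of $\mu-h/\Lambda$. Take $\Gamma=C\Lambda\log n$. ∎

We can now prove the main theorem, which was stated in Sect. 1.

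*Proof of Theorem 4.1.* By Lemmas 3.2 and 4.2, w.o.p.

$$2\,|E[X\mid z]|\le\delta^{9/5}\sqrt q,\qquad|G'-U'|\le\delta^{9/5}\sqrt q\qquad\text{on }\mathcal I. \tag{4.9}$$

Put $\Xi=\min(n,\delta^{13/5}\Gamma)$. Then $P(\Xi>t)\le C\delta^{8/5}(\log n)^2/t$, so

$$E\,\Xi\le C\delta^{8/5}(\log n)^3=o(\delta).$$

By (4.8), the arithmetic–geometric mean inequality and the bound $d\le n$, w.o.p.

$$\delta^{9/5}d(u,\bar u)\le\delta Z(u)+\Xi\qquad(u\in\mathcal I). \tag{4.10}$$

Let $T$ be a rule and $u_T=\log T$. On the event $u_T\in\mathcal I$, which is determined by $z$, (2.3) gives

$$E[L(u_T)-L(\bar u)\mid z]-Z(u_T)=-2\int_{\bar u}^{u_T}E[X(u)\mid z]\,du .$$

By (4.9) and (4.10), the absolute value of this is w.o.p. at most $\delta Z(u_T)+\Xi$.

On the event $u_T\notin\mathcal I$, w.o.p. $r(u_T)\ge3r_*$ and $r(\bar u)\le2r_*$. Then (3.2) gives

$$|L(u_T)-L(\bar u)-Z(u_T)|\le Cn^{-\alpha/9}r(u_T)\le\delta Z(u_T).$$

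None of the exceptional events depends on $T$. Thus, uniformly in $T$,

$$\big|E[L(u_T)-L(\bar u)]-EZ(u_T)\big|\le\delta\,EZ(u_T)+o(\delta). \tag{4.11}$$

Now let $\hat u=\log\hat\lambda$, which w.o.p. lies in $\mathcal I$. Since $G(\hat u)\le G(\bar u)$, (4.9) gives $Z(\hat u)\le\delta^{9/5}d(\hat u,\bar u)$. By (4.10), w.o.p.

$$Z(\hat u)\le2\,\Xi. \tag{4.12}$$

Hence (4.11), applied to $\hat\lambda$, shows that $E[L(\hat u)-L(\bar u)]=o(\delta)$. Combining this with (4.11) for $T$ and multiplying by $\sigma^2/n$ gives (1.3).

Finally, $\Delta(T)\ge0$ and the event $g\notin\mathcal G_n$ is negligible. This gives (1.4). ∎

The theorem has a consequence for fixed functions $g$.

**Corollary 4.1.** *For fixed $\sigma$ and any sequence of rules $T_n$, the set of $g$ for which*

$$\limsup_{n\to\infty}\ n\,[E_gR(T_n)-E_gR(\hat\lambda)]<0$$

*is of the first category in $W_2^{(m)}$.*

*Proof.* The set is the union over integers $i>m$ of

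$$\{g: n[E_gR(T_n)-E_gR(\hat\lambda)]\le-1/i\ \text{ for all }n\ge i\}.$$

Each of these sets is closed, since for fixed $n$ the risk of any rule is continuous in $g$. If one of them contained a ball, it would contain a ball centered at some $g_0\notin\pi_{m-1}$. It would then contain $\mathcal G_n$ for large $n$, contrary to (1.4). ∎

We turn from expectations to distributions. Let $\lambda_R$ be a measurable minimizer of the true error $R$.

**Theorem 4.2.** *Let $g_0\in W_2^{(m)}\setminus\pi_{m-1}$ and let $g$ have the law $\Pi$. There are positive functions $\hat v,\hat\kappa$ of the data, depending on $g_0$ and $\sigma$, such that*

$$\log\lambda_R-\log\hat\lambda=\hat v^{1/2}(N+o_P(1)),\qquad\frac n{\sigma^2}[R(\hat\lambda)-\min R]=\hat\kappa\,(N^2+o_P(1)). \tag{4.13}$$

*Here the conditional law of $N$ given the data tends to $N(0,1)$ as in Lemma 4.2(b). Uniformly in rules $T$ and real $t$,*

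$$P\Big(\frac{R(T)}{\min R}>t\Big)\ge P\Big(\frac{R(\hat\lambda)}{\min R}>t\Big)-o(1). \tag{4.14}$$

*The same inequality holds with differences in place of ratios.*

*Proof.* Put $\bar q=q(\bar u)$, $Q=U''(\bar u)$, and

$$\hat v=4\Sigma(\bar u)/Q^2,\qquad\hat\kappa=2\Sigma(\bar u)/Q=Q\hat v/2 .$$

If $Q\le0$, set both equal to 1. With probability tending to one, the w.o.p. statements above hold, $\Gamma\le\delta^{-1}(\log n)^3$, and $|X|,|X'|\le\delta^{-1/2}\sqrt q$ on $\mathcal I$. We work on this event.

Letting $u\to\bar u$ in (4.8) gives $Q\ge2\bar q/\Gamma$. Since $U'(\bar u)=0$, we have $S'=-2D_1'\le CK$ at $\bar u$. By (4.3),

$$\bar q\le CK(\bar u),\qquad Q\le C\bar q,\qquad\hat\kappa\ge c. \tag{4.15}$$

Let $\mathcal Z=\{u:|u-\bar u|<\delta^{-2}\bar q^{-1/2}\}$, a subinterval of $\mathcal I$ whose length tends to zero. By (2.3) and (4.3), both $U''$ and $L''$ equal $Q+O(\delta^{-2}\sqrt{\bar q})=Q(1+o(1))$ on $\mathcal Z$.

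For $u\in\mathcal I\setminus\mathcal Z$ we have $d=d(u,\bar u)\ge c\delta^{-2}$, so

$$L(u)-L(\bar u)\ge d^2/\Gamma-2\delta^{-1/2}d>0 .$$

By (3.2), $L(u)>L(\bar u)$ outside $\mathcal I$ also. Thus $u_R=\log\lambda_R$ lies in $\mathcal Z$. From $L'(u_R)=0$, $L'(\bar u)=-2X(\bar u)$ and Lemma 4.2(b) we get

$$u_R-\bar u=\hat v^{1/2}(N+o_P(1)),\qquad L(u)-\min L=(1+o(1))\frac Q2(u-u_R)^2\quad(u\in\mathcal Z).$$

By (4.12), $Z(\hat u)\to0$. So $\hat u\in\mathcal Z$ by (4.8), and

$$(\hat u-\bar u)^2/\hat v=(1+o(1))Z(\hat u)/\hat\kappa\to0 .$$

This proves (4.13).

Given $T$, put $h=(u_T-\bar u)/\hat v^{1/2}$ if $u_T\in\mathcal Z$, and $h=0$ otherwise. We have shown that, for some $\epsilon_n\to0$ and with probability tending to one, simultaneously for all $T$,

$$\Big[\frac{L(u_T)-\min L}{\hat\kappa}\Big]^{1/2}\ge(1-\epsilon_n)|N-h|-\epsilon_n,\qquad\Big[\frac{L(\hat u)-\min L}{\hat\kappa}\Big]^{1/2}\le(1+\epsilon_n)|N|+\epsilon_n .$$

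Given the data, $h$ and $\hat\kappa$ are constants, and $N$ may be replaced by a standard normal $N_0$ at an expected cost of $o(1)$. Now $P(|N_0-h|>t)\ge P(|N_0|>t)$. Also, changing $t$ to $(1+o(1))t+o(1)$ changes $P(|N_0|>t)$ by $o(1)$, uniformly in $t$. This proves the assertion for differences. Since $\min L=(1+o(1))r_*$, the same argument proves (4.14). ∎

**Theorem 4.3.** *For every $g_0\in W_2^{(m)}\setminus\pi_{m-1}$,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{g\in\mathcal G_n}\frac n{\sigma^2}E_g[R(T)-\min R]\ge\frac{10m+2}{12m+3}.$$

*Proof.* We work on the event used in the last proof, and evaluate all functions at $\bar u$. By (4.3) and (4.15), $r_0'=o(K)$ and $Q=r_0''+o(K)$. Hence $B_0'\sim\alpha D_2$ by (2.8).

Put $\hat\beta=B_0''/B_0'$. Since $(b_k^2)''=(2a_k-b_k)(b_k^2)'$, we have $-1\le\hat\beta\le2$. Now (2.5) and (2.8) give

$$Q=\alpha D_2\,(\alpha+\hat\beta+o(1)),\qquad6\Sigma=\alpha D_2\,(3+2\alpha+\hat\beta+o(1)).$$

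Consequently

$$\frac1{\hat\kappa}=\frac{3(\alpha+\hat\beta)}{3+2\alpha+\hat\beta}+o(1)\le\frac{3(\alpha+2)}{5+2\alpha}+o(1)=\frac{12m+3}{10m+2}+o(1).$$

By Theorem 4.2, uniformly in $T$ and $t$,

$$P\big(L(u_T)-\min L>t\big)\ge P\Big(\frac{10m+2}{12m+3}N_0^2>t\Big)-o(1).$$

Integrate over $0\le t\le t_0$, and let first $n$ and then $t_0$ tend to infinity. The event $g\notin\mathcal G_n$ is again negligible. ∎

We remark that the proofs of Theorems 4.1 and 4.2 use only the diagonal form and (2.1)–(2.2). They are valid for any $\alpha\in(0,1)$, with $\delta=n^{-\alpha^2/144}$, and for any fixed positive number of zero eigenvalues. These two theorems therefore hold for every quadratically penalized least squares smoother and every $g_0$ satisfying those conditions. For thin plate splines of order $m$ on quasi-uniform points in a bounded Lipschitz domain of dimension $p<2m$, (2.1) holds with $\alpha=p/(2m)$ [26].

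## 5. Numerical Values of the Constant

*Proof of Theorem 5.1.* With $\beta$ as in Lemma 2.2, the constant in the theorem is

$$\kappa=\frac{3+2\alpha+\beta}{3(\alpha+\beta)}.$$

Let $g\in\mathcal G_n(\eta_n)$ be nonrandom. All estimates below are uniform in $g$. Since $B\sim B_0$, Lemma 2.2 and the remark after it give $B'\sim\beta B$ and $B''\sim\beta^2B$ on $\mathcal I$. Together with (2.8), this shows that $r''\asymp r_*$ on $\mathcal I$.

The minimizer $u_g$ of $r$ is interior to $\mathcal I$, so $\beta B\sim\alpha D_2$ there. By (2.5),

$$\frac{2E_gX(u_g)^2}{r''(u_g)}=\frac{B''+B'+2(D_2''-D_2')}{3(B''+D_2'')}\bigg|_{u_g}\to\kappa. \tag{5.1}$$

Differentiate the first two formulas in the proof of Lemma 3.1. By (2.4) and (3.1), $L^{(i)}-r^{(i)}$ and $U^{(i)}-r^{(i)}$ are $\prec\sqrt{r_*}$ on $\mathcal I$ for $i=1,2$. By (2.3), so are $X$ and $X'$.

W.o.p. $\hat u$ and $u_R$ lie in $\mathcal I$ and $G'(\hat u)=L'(u_R)=0$. Using Lemma 3.2, we find that $r'(\hat u)$ and $r'(u_R)$ are $\prec\sqrt{r_*}$. Hence both points are within $O_\prec(r_*^{-1/2})$ of $u_g$. Between them,

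$$L''=r''(u_g)\big(1+O_\prec(r_*^{-1/2})\big).$$

Also

$$L'(\hat u)=(U'-G')(\hat u)-2X(\hat u)=-2X(u_g)+O_\prec(1).$$

It follows that

$$L(\hat u)-\min L=\frac{2X(u_g)^2}{r''(u_g)}+O_\prec(r_*^{-1/2}). \tag{5.2}$$

By (5.1), the expectation tends to $\kappa$ uniformly on $\mathcal G_n(\eta_n)$. This proves the assertion about GCV and the upper bound in (1.5). The lower bound now follows from (1.4), since $\mathcal G_n\subset\mathcal G_n(\eta_n)$. ∎

**Table 1.** The constant $\kappa$ of Theorem 5.1

| | $j=0$ | $j=1$ | $j=2$ | no such $j$ |
|---|---|---|---|---|
| Linear spline, $m=1$ | 11/12 | | | 4/5 |
| Cubic spline, $m=2$ | 19/18 | 7/8 | | 22/27 |
| Quintic spline, $m=3$ | 9/8 | 29/30 | 31/36 | 32/39 |

The last column shows that the bound of Theorem 4.3 is sharp. Estimating one regression coefficient costs $\sigma^2/n$, so for these functions the choice of $\lambda$ costs about one coefficient.

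The proof also gives the limit law at $g=g_0$. The variance of $X(u_g)$ tends to infinity. Since $0\le\gamma_k\le1$, each higher cumulant is at most a constant times the variance. So $X(u_g)$ is asymptotically normal, and (5.2) gives

$$r_*\Big(\frac{R(\hat\lambda)}{\min R}-1\Big)\to\kappa\chi_1^2\quad\text{in distribution}.$$

As an illustration only, take $\kappa=19/18$ and $r_*=10$. The lower quartile and the 95% point of the resulting approximation to the inefficiency are 1.01 and 1.41. This is about the range reported in [4].

## 6. Conclusions

For normal errors on a regular mesh, the risk of GCV cannot be reduced by a fixed multiple of $1/n$ throughout any neighborhood in $W_2^{(m)}$ by another choice of $\lambda$, even with $\sigma^2$ known. Near each $g_0\in W_2^{(2m)}\setminus\pi_{m-1}$, GCV attains the exact local minimax excess error.

The results do not assert that GCV is admissible. A rule may do better at particular functions, or on a class of smoother functions, but by Corollary 4.1 a lasting gain of order $1/n$ is confined to a set of the first category. The results are asymptotic, and they compare choices of $\lambda$ for a spline of fixed order.

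## Appendix

Here we prove Lemmas 2.1, 2.2 and 4.1.

*Proof of Lemma 2.1.* For $k>m$ we have $c\min(1,\lambda)^2\le b_k^2\le\lambda\rho_k$. By (2.2),

$$cn\min(1,\lambda)^2\le B_0\le Cn\lambda .$$

The upper bound, at $\lambda=n^{-1/(1+\alpha)}$, gives $r_*\le Cn^{\alpha/(1+\alpha)}$. The lower bound shows that $\lambda\le Cn^{-1/4}$ on $\mathcal I$, so that $K\ge cn^{\alpha/4}$. From $D_2\le4r_*$ we get $K\le Cr_*$, and hence $\lambda\ge c/n$. Since $B_0$ increases and $D_2$ decreases, $\mathcal I$ is an interval of the stated length. It contains any minimizer of $r_0$.

Choose $c_1>0$ with $c_1K\le r_*$ on $\mathcal I$. For $c_1K/2\le k\le c_1K$ we have $\lambda\rho_k\asymp1$. Thus $\sum_{k\le r_*}\gamma_k^2\ge cK$.

At a minimizer of $r_0$ we have $B_0\le r_*$, and $b_k\ge c$ for $k>r_*$. This gives the first part of (2.6).

Finally, choose $\lambda_1$ at which $D_2=r_*/2$. Then $\lambda_1\asymp r_*^{-1/\alpha}$, and $B_0\ge r_*/2$ at $\lambda_1$. The second part of (2.6) follows because $B_0$ increases and $B_0/\lambda^2$ decreases. ∎

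*Proof of Lemma 2.2.* Put

$$\mathcal E_n(f)=\|f\|_n^2+\lambda J(f),\qquad\mathcal E(f)=\int f^2w+\lambda J(f).$$

By (2.7), $\mathcal E_n/\mathcal E\to1$ uniformly in $f\neq0$.

(a) The $a_k$ are the positive min–max values of $\|f\|_n^2/\mathcal E_n(f)$ on $W_2^{(m)}$. Those of $\int f^2w/\mathcal E(f)$ are $(1+\lambda\tilde\rho_k)^{-1}$, where the $\tilde\rho_k$ are the eigenvalues of $J$ relative to $\int f^2w$. By (2.7) the two sequences differ by $o(1)$, uniformly in $k$.

Weyl's formula [1] gives $\tilde\rho_k\sim(\pi k/\int w^\alpha)^{2m}$. Sum over $k\le t\lambda^{-\alpha}$ for fixed $t$. By (2.1), the remaining terms contribute at most $C\lambda^{-\alpha}/t$ to $D_2$. Letting $t\to\infty$ proves (a), with

$$l=\frac1\pi\int_0^1w^\alpha\cdot\int_0^\infty\frac{dx}{(1+x^{2m})^2}.$$

(b) Let $J(\cdot,\cdot)$ be the bilinear form of $J$, and put

$$\Theta_n(\lambda)=\lambda\sup_f\frac{J(g_0,f)^2}{\mathcal E_n(f)}.$$

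Completing the square gives

$$\lambda\,[J(g_0)-\Theta_n]=\min_f\big\{\|f\|_n^2+\lambda J(g_0-f)\big\}=\frac{\sigma^2}n\sum b_k\theta_{0k}^2 .$$

Hence $d\Theta_n/d\lambda=\sigma^2B_0/(n\lambda^2)$, which is decreasing in $\lambda$. It is therefore enough to prove that $\Theta_n\sim C_1\lambda^{\beta-1}$ with $C_1>0$, since concavity allows this relation to be differentiated. We may replace $\mathcal E_n$ by $\mathcal E$. Then $\Theta_n/\lambda$ becomes the squared norm, dual to $\mathcal E$, of the functional

$$J(g_0,f)=\sum_{i=0}^{m-1}(-1)^i\big[g_0^{(m+i)}f^{(m-1-i)}\big]_0^1+(-1)^m\int_0^1g_0^{(2m)}f. \tag{A.1}$$

Since $W_2^{(m)}$ is dense in $L_2$, the squared norm of the integral term tends to $\int(g_0^{(2m)})^2/w$. If there are no boundary terms, this limit is positive, for otherwise $J(g_0)=0$. This gives $\beta=2$.

Next consider a functional $p_0f^{(i)}(0)+p_1f^{(i)}(1)$ with $0\le i<m$. Substituting $t=\lambda^\alpha x$ near $0$, and $1-t=\lambda^\alpha x$ near $1$, shows that its squared norm is

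$$\lambda^{-(2i+1)\alpha}\big(p_0^2\,\ell_{i,0}+p_1^2\,\ell_{i,1}+o(1)\big),\qquad \ell_{i,e}=\sup_F\frac{F^{(i)}(0)^2}{\int_0^\infty\big(w(e)F^2+(F^{(m)})^2\big)}\in(0,\infty).$$

For the lower bound, use test functions of bounded support at the two ends. For the upper bound, take extremal functions of unit rescaled energy. Along a subsequence, their rescalings at each end converge weakly in $W_2^{(m)}$, and in $C^{m-1}$, on every bounded interval. By lower semicontinuity, the half-line energies of the two limits have sum at most one. The Cauchy–Schwarz inequality gives the bound.

Thus the term of (A.1) containing $f^{(m-1-j)}$ dominates all the others. It follows that $\Theta_n\sim C_1\lambda^{1-(2m-2j-1)\alpha}=C_1\lambda^{(2j+1)\alpha}$, as required. ∎

*Proof of Lemma 4.1.* We have $0\le\tau_k\le2\delta$ and $\max_k\omega_k^2\prec1$. By (4.1), simultaneously for all $k$,

$$(\theta_k-\theta_{0k})^2\prec\delta^2\theta_{0k}^2+\delta\,1\{k\le r_*\}+\delta_11\{k\le Mr_*\},$$

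and the left side vanishes for $k\le m$. Since $b_k\le\min(1,C\lambda k^{1/\alpha})$, Lemma 2.1 gives, for $1\le t\le M$ and all $u$,

$$\sum_{k\le tr_*}b_k^2\le Ct^{1+2/\alpha}B_0,\qquad\sum_{k\le tr_*}\rho_k\le Ct^{1+1/\alpha}n .$$

Now $\delta_1M^{1+2/\alpha}=\delta^2$. Using also (2.1) and (2.2), we obtain

$$\sum b_k^2(\theta_k-\theta_{0k})^2\prec\delta B_0\ \text{ for all }u,\qquad\frac{\sigma^2}n\sum(1+\rho_k)(\theta_k-\theta_{0k})^2\prec\delta .$$

These imply (1.2) w.o.p., with $\eta=\delta^{1/3}$.

On $\mathcal I$, Lemma 2.1 and $a_k\le CK/k$ give

$$\sum_{k\le r_*}a_kb_k^2\ge cK,\qquad\sum_{k>r_*}a_kb_k^2\theta_{0k}^2\le CK .$$

Hence the mean of $\sum a_kb_k^2x_k^2$ is $\asymp q$, whether the sum is over $k\le r_*$ or over all $k$. Its fluctuation is $\prec\sqrt q$ by (3.1), and $q\ge cn^{\alpha/4}$. Since $z_k^2=x_k^2(1+O(\delta))$ and $S'=2\sum a_kb_k^2z_k^2$, the first two relations in (4.3) follow.

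Finally, by (2.4) and (3.1), $|r_0^{(i)}|\le Cq$ and

$$U^{(i)}-r_0^{(i)}=\sum(b_k^2)^{(i)}(z_k^2-1-\theta_{0k}^2)=O(\delta q)+O_\prec(\sqrt q).$$

This is the third relation. ∎
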